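# When Can a Ranking Satisfy Equalized Odds on Its Own Clicks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system influences the labels on which it is audited, because an item's chance of being clicked depends on its position. Nandy et al. defined equalized odds in terms of these clicks and proposed to achieve it by equalizing odds with respect to true relevance. We show that the two requirements almost never agree when base rates differ, and we study the click requirement directly. For independently drawn items and tie-free scores, no binned post-processor satisfies it, and no post-processor of any kind does if the model is too weak. A scalar differential equation bounds the click rate of every fair score and gives the exact optimum under a convexity condition. With a perfect model, fairness retains at least a fraction $\pi/\pi_{\max}$ of the clicks, where $\pi$ is the overall base rate and $\pi_{\max}$ is the largest group base rate. This fraction is sharp. Finally, for a given list of queries, deciding whether any randomized ranking policy is fair is NP-complete, even when relevance is known exactly.

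## 1 Introduction

Equalized odds (*EOdds*) asks that a score be independent of a protected characteristic given the outcome [7]. In classification it is a convenient requirement. A random score always satisfies it, and the best fair post-processing of a classifier is the solution of a linear program (LP).

Nandy et al. [11] carried this requirement to rankings with position bias. Their Definition 4.1 conditions on the click that an item receives *after re-ranking*, which is what an auditor of the deployed system sees. Their algorithm solves an LP that conditions on the counterfactual click at the top position, which we call relevance. Their Theorem 4.4 asserts that the relevance condition implies the click condition.

The proof of that theorem treats only clicked items, and the assertion fails for unclicked ones. Suppose that items are ranked at random. Relevant items near the top are usually clicked, so the unclicked items are concentrated lower in the list. This effect is stronger in a group with more relevant items. Hence even a random ranking is unfair.

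This raises a question that does not occur in classification. *Is there any ranking that satisfies equalized odds on the clicks it generates, and which one is best?* We give three answers.

1. **Existence.** A fair score exists only if the model has a minimum accuracy, which we determine up to a constant factor. Fairness on clicks and on relevance are compatible for exactly one ROC curve.
2. **Optimality.** We construct the click-maximizing fair score for a class of models with any number of groups, and we find the sharp price of fairness for a perfect model.
3. **Complexity.** For a given list of queries, existence is NP-complete. Approximate fairness remains tractable.

Section 2 treats existence, Section 3 optimality and Section 4 complexity. Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

### 1.1 Related Work

The closest work, apart from [11], concerns outcomes that depend on decisions. Coston et al. [6] show that observational and counterfactual *EOdds* hold together only under strong conditions. Theorem 2.3(2) below is an explicit counterpart of their result for position bias. Mishler and Dalmasso [10] show that a predictor that is fair in training can become unfair on deployment. Both papers recommend counterfactual criteria, and neither constructs a predictor that is fair on the outcomes it induces.

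Somerstep et al. [15] and Penn and Patty [13] do obtain fairness on induced outcomes. They use strategic responses to equalize the groups' base rates. That route is closed here, since equality of opportunity forces group click rates to be proportional to the base rates.

Exposure constraints on randomized rankings are linear [14]. The hardness results for fair rankings in [5] and for fair risk scores in [8] concern integral assignments, whereas ours allows arbitrary randomization. Anagnostides et al. [1] prove PPAD-completeness for performative stability, which is a different problem.

We use Blackwell's comparison theorem [3] and the Birkhoff–von Neumann theorem [4]. Our reduction starts from the hardness of optimization with a single product of linear forms, due to Pardalos and Vavasis [12] and Matsui [9].

## 2 Equalized Odds with Position Bias

An item has a group $C$ from a finite set, a real model score $X$, and a relevance $Y\in\{0,1\}$. Each query ranks $J$ items. We write $\gamma$ for an item's position and $Z$ for its click. In the notation of [11], $Y=Y(1)$ and $Z=Y(\gamma)$. Every group has positive probability, and we set
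$$\pi_c=\mathbb P(Y=1\mid C=c),\qquad \pi=\mathbb P(Y=1),\qquad \tau_c=\pi_c/\pi .$$
Group 1 has the largest base rate.

**Assumption 1.** Given the query, the relevances, the scores and the ranking, the item at position $j$ is clicked with probability $w_jY$. Here $1=w_1\ge\dots\ge w_J>0$ and $w_J<1$. The base rates lie in $(0,1)$ and are not all equal.

In Sections 2 and 3, the items of a query are i.i.d. A post-processor draws a score $S$ from a distribution depending on $(C,X)$, independently across items. We require $S$ to have no atoms, as is the case for the *EOdds* re-ranker of [11] with uniform sampling within bins. Otherwise a constant score would pass the audit while an unaudited tie-breaker determined the ranking.

Let $F_S$ be the distribution function of $S$. The quantile $T=1-F_S(S)$ is uniform on $[0,1]$ and determines $S$ almost surely. Given $(T,C,Y)$, the variable $\gamma-1$ is Binomial$(J-1,T)$. Therefore
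$$\mathbb P(Z=1\mid T,C,Y)=Y e(T),\qquad e(t)=\sum_{j=1}^J w_j\binom{J-1}{j-1}t^{j-1}(1-t)^{J-j}. \tag{1}$$
The polynomial $e$ decreases strictly from $1$ to $w_J$. We write $\langle\cdot\rangle$ for averages under the uniform law of $T$, and we take densities with respect to that law.

**Definition 2.1.** A score is *click-fair* if $T$ is independent of $C$ given $Z$. It is *relevance-fair* if $T$ is independent of $C$ given $Y$. Its *click rate* is $\mathbb P(Z=1)$.

A single function determines the joint law of $(T,C,Y)$ for a click-fair score.

**Lemma 2.2 (Normal form).** *A score is click-fair if and only if $T$ has the same density $f$ given $(C=c,Y=1)$ for all $c$, and its density given $C=c$ is*
$$h_c=\pi_c fe+(1-\tau_c\kappa)g=\tau_c+(1-\tau_c)g,\qquad\text{where }\ \kappa=\pi\langle fe\rangle,\quad g=\frac{1-\pi fe}{1-\kappa}. \tag{2}$$
*In that case $\kappa$ is the click rate and $g$ is the density of $T$ among unclicked items.*

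These constraints are linear for fixed $\kappa$, but $\kappa$ depends on the ranking.

### 2.1 Comparison with Fairness on Relevance

Call a post-processor *binned* if it chooses one of finitely many disjoint intervals using $(C,X)$ and then draws $S$ from an atomless law depending only on that interval. Algorithm 2 of [11] has this form.

**Theorem 2.3.** *Under Assumption 1, the following hold.*

1. *No binned post-processor is click-fair, whatever its bins and transition probabilities.*
2. *A relevance-fair score is click-fair if and only if, for almost all $t$,*
$$\mathbb P(Y=1\mid T=t)=\frac{1-\theta}{1-\theta e(t)}, \tag{3}$$
*where $\theta\in(0,1)$ is the unique number for which the right side has average $\pi$.*

Thus a score that is fair in both senses has an ROC curve determined by $w$ and $\pi$ alone. A better model cannot improve it.

### 2.2 Accuracy Required for Fairness

Let $\delta$ be the largest, over $c$, of the total variation distances between the laws of $X$ given $(C=c,Y=1)$ and given $(C=c,Y=0)$. Let
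$$\Delta=\pi_1-\min_c\pi_c,\qquad V=\min_{a\in\mathbb R}\langle|e-a|\rangle>0 .$$
These three quantities measure the strength of the model, the base rate gap and the position bias.

**Theorem 2.4.** *If a click-fair score exists, then $\delta\ge\Delta V/4$. For every $w$, all group sizes and all base rates at most $1/2$, some model with $\delta\le4\Delta V$ admits a click-fair score.*

## 3 Optimal Re-Ranking

Let $\Gamma_c(v)$ be the smallest fraction of group $c$ that a randomized test based on $X$ must select in order to retain a fraction $v$ of the group's relevant items. It equals $\pi_cv$ plus $(1-\pi_c)$ times the least false positive rate at true positive rate $v$. By the Neyman–Pearson lemma, $\Gamma_c$ is continuous and convex on $[0,1]$, with
$$\Gamma_c(0)=0,\qquad \Gamma_c(1)\le1,\qquad \Gamma_c'\ge\pi_c .$$
The group is *perfectly predicted* if $\Gamma_c(v)=\pi_cv$.

We build the ranking from the top. Suppose that a prefix holds a fraction $v$ of the relevant items and earns click mass $k$. By (2), it must hold at least the fraction
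$$G_\kappa(v,k)=\max_c\frac{\Gamma_c(v)-\tau_ck}{1-\tau_c\kappa}$$
of the unclicked items. Its length is therefore at least $k+(1-\kappa)G_\kappa(v,k)$. Making every prefix as short as possible gives
$$k_\kappa'(v)=\pi\, e\Big(k_\kappa(v)+(1-\kappa)\,G_\kappa\big(v,k_\kappa(v)\big)\Big),\qquad k_\kappa(0)=0. \tag{4}$$
Here $\kappa\in[0,\pi]$, and $e$ is extended continuously by constants outside $[0,1]$.

Let $\kappa^*$ be the largest $\kappa\in[0,\pi]$ with $k_\kappa(1)\ge\kappa$. Write $k=k_{\kappa^*}$ and
$$G(v)=G_{\kappa^*}(v,k(v)),\qquad u=k+(1-\kappa^*)G,\qquad \Gamma_c^*=\tau_ck+(1-\tau_c\kappa^*)G .$$

**Theorem 3.1.** *Under Assumption 1, the following hold.*

1. *For $\kappa\in[0,\pi]$, we have $k_\kappa(1)\ge\kappa$ exactly when $\kappa\le\kappa^*$.*
2. *Every click-fair score has click rate at most $\kappa^*$.*
3. *If $\Gamma_1^*$ is convex, then Algorithm 1 gives a click-fair score with click rate $\kappa^*$.*
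4. *The function $\Gamma_1^*$ is convex whenever each group with $\pi_c<\pi_1$ is either perfectly predicted or satisfies*
$$\Gamma_c''\ \ge\ \frac{(\pi_1-\pi_c)\,\|e'\|_\infty}{(1-\pi_1)^2}\,(1+\Gamma_c')\quad\text{almost everywhere.} \tag{5}$$

Condition (5) asks that the ROC curve bend enough relative to the base rate gap and the position bias. No condition is placed on group 1.

**Algorithm 1: Equalized Odds on Clicks**

*Training.*

1. Find $\kappa^*$ by bisection, solving (4) at each step.
2. Let $f$ be the derivative of $u^{-1}$ on $[0,u(1)]$, and zero afterwards. Define $h_c$ by (2).
3. For each group $c$, choose a Markov kernel that carries the laws of $X$ given $Y=1$ and $Y=0$ to the densities $f$ and $(h_c-\pi_cf)/(1-\pi_c)$, respectively.

*Scoring.*

4. Given $(C,X)$, draw $T$ from the kernel of group $C$ and return $S=-T$.

The proof shows that the kernels in step 3 exist. Locating $\kappa^*$ to within $\varepsilon$ takes $O(\log(1/\varepsilon))$ solutions of a scalar equation, for any number of groups.

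### 3.1 The Price of Fairness

With a perfect model, relevance fairness costs nothing. One places the relevant items first, in random order, and obtains the largest possible click rate $\kappa_{\max}=\int_0^\pi e(t)\,dt$. Click fairness always has a cost.

**Theorem 3.2.** *Suppose that all groups are perfectly predicted, and put $\lambda=\tau_1(1-\kappa^*)/(1-\tau_1\kappa^*)$. The optimal score of Algorithm 1 has*
$$\mathbb P(Y=1\mid T=t)=\frac{\mathbf 1\{t\le u(1)\}}{e(t)+\lambda(1-e(t))},\qquad\text{and}\qquad \frac{\pi}{\pi_1}\le\frac{\kappa^*}{\kappa_{\max}}<1 .$$
*For all fixed group sizes and base rates, the infimum of this ratio over $J$ and $w$ is $\pi/\pi_1$.*

## 4 Re-Ranking for a List of Queries

We now drop the assumption that items are i.i.d. An instance consists of $w$ and a finite list of queries with their probabilities. Each query lists $J$ items with their groups and probabilities of relevance. All numbers are rationals written in binary. A *policy* assigns a distribution over rankings to each query.

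The audit draws a uniformly random item from a random query and uses its position as the score. Thus $T=\gamma$ is uniform on $\{1,\dots,J\}$ and $e(j)=w_j$. Definition 2.1 and Lemma 2.2 apply unchanged.

The uniformly random policy is relevance-fair, and the best relevance-fair policy is the solution of one LP. Click fairness is harder.

**Theorem 4.1.** *Deciding whether a click-fair policy exists is NP-complete. This holds even when every relevance probability is $0$ or $1$ and $w_j=(J+1-j)/J$.*

The number of groups is part of the input. The hardness disappears if an inverse-polynomial violation is allowed.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$. By solving $\lceil 1/(\varepsilon(1-\pi_1))\rceil$ LPs of polynomial size, one can either certify that no click-fair policy exists or find a policy with the following properties.*

- *The positions of clicked items have the same law in all groups.*
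- *For any two groups, the position laws of unclicked items are within total variation distance $2\varepsilon$.*
- *The click rate is at least that of every click-fair policy.*

## 5 Examples

**Size of the violation.** The simulation in [11] uses base rates $0.4$ and $0.5$. For any relevance-fair score with these base rates, (6) below shows that the groups' score laws among unclicked items are at total variation distance at most
$$\frac{0.1\,(1-m)}{(1-0.4m)(1-0.5m)}<0.1,\qquad m=\kappa/\pi .$$
A violation of this size is easy to miss in a plot of densities.

**Gaussian scores.** Suppose that in group $c$ the two laws of $X$ are normal with a common variance and standardized mean difference $\nu_c>0$. Then $\Gamma_c'=\pi_c+(1-\pi_c)L$, where $L(v)=\exp(\nu_c\Phi^{-1}(v)-\nu_c^2/2)$. The ratio $L'/(2+L)$ is positive and tends to infinity at both endpoints, so it is bounded away from zero. For fixed $\pi_1$, $w$ and $\nu_c$, condition (5) therefore holds for all sufficiently small base rate gaps, and Algorithm 1 is exactly optimal.

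**Click fairness can be cheaper.** Suppose that the model is uninformative in group 1 and perfect in the others. Every relevance-fair score is then independent of $Y$ and has click rate $\pi\langle e\rangle$. Algorithm 1 gives
$$f=\frac{1-\tau_1\kappa^*}{1-\kappa^*-(\pi_1-\pi)e}.$$
This density is strictly decreasing, so $\kappa^*>\pi\langle e\rangle$.

## 6 Discussion

An unclicked item may be irrelevant, or it may be relevant and unseen. The proportions of these two kinds differ across groups and depend on the ranking. A system should therefore state which version of *EOdds* it promises. The method of [11] remains appropriate for relevance fairness, and its results on equality of opportunity are unaffected. With unequal base rates, however, it will fail a sufficiently precise audit on clicks.

Our results concern known distributions and do not address estimation. When $\Gamma_1^*$ is not convex, Theorem 3.1 gives only an upper bound. We also leave open the complexity of exact fairness for two groups and for i.i.d. items.

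## 7 Appendix

### 7.1 Proofs for Section 2

**Proof of Lemma 2.2.** Let $f_c$ be the density of $T$ given $(C=c,Y=1)$. Its density given $(C=c,Z=1)$ is proportional to $f_ce$. Since $e>0$, these laws agree exactly when all $f_c$ equal one density $f$.

In that case group $c$ has click rate $\tau_c\kappa$, and its unclicked items have density $(h_c-\pi_cfe)/(1-\tau_c\kappa)$. These densities agree exactly when each equals the pooled density $g$. This gives the first expression in (2). Substituting $\pi fe=1-(1-\kappa)g$ gives the second. ∎

**Proof of Theorem 2.3.** (1) Each bin of positive probability corresponds to an interval of values of $T$. Given the bin, $T$ is uniform on that interval and independent of $(C,Y)$. If the score were click-fair, then $f$ and $h_1$ would be constant on each such interval. Since $\tau_1\ne1$, equation (2) would make $g$, and hence $fe$, constant there. But $f>0$ on some interval and $e$ is strictly decreasing, a contradiction.

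(2) Put $\rho=\pi f$, so that $\rho(t)=\mathbb P(Y=1\mid T=t)$. Note that $\kappa<\pi$. In every group, the irrelevant items have density $f^0=(1-\rho)/(1-\pi)$, and the relevant unclicked items have density $f^{\rm miss}=\rho(1-e)/(\pi-\kappa)$. The unclicked items of group $c$ therefore have density
$$\theta_cf^0+(1-\theta_c)f^{\rm miss},\qquad \theta_c=\frac{1-\pi_c}{1-\pi_c\kappa/\pi}. \tag{6}$$
The weight $\theta_c$ is strictly decreasing in $\pi_c$. Thus click fairness holds exactly when $f^0=f^{\rm miss}$, that is, when $1-\rho$ is a positive constant multiple of $\rho(1-e)$. Writing the constant as $\theta/(1-\theta)$ gives (3). The average of the right side of (3) decreases continuously and strictly from $1$ to $0$ as $\theta$ runs through $(0,1)$, so $\theta$ exists and is unique. ∎

**Proof of Theorem 2.4.** Let group $b$ have the smallest base rate. Eliminating $g$ from (2) gives
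$$(1-\tau_b\kappa)(h_1-f)-(1-\tau_1\kappa)(h_b-f)=\Delta\, f\,(e-\kappa/\pi).$$
Post-processing does not increase total variation distance, so $\langle|h_c-f|\rangle\le2(1-\pi_c)\delta$ for every $c$. The constant $1$ is a mixture of the $h_c$, so $\langle(1-f)^+\rangle\le\delta$. Since $|e-\kappa/\pi|\le1$, we obtain
$$(4-2\pi_1-2\pi_b)\,\delta\ \ge\ \Delta\langle f\,|e-\kappa/\pi|\rangle\ \ge\ \Delta(V-\delta).$$
As $\Delta\le2\pi_1$, it follows that $4\delta\ge\Delta V$.

For the second statement, take $f\equiv1$ in (2) and write $\bar e=\langle e\rangle$. Then
$$h_c=1+\frac{(\pi_c-\pi)(e-\bar e)}{1-\pi\bar e}.$$
If $\pi_c\ge\pi$, then $h_c\ge1-\pi_c\bar e$. Otherwise $h_c\ge1-(\pi-\pi_c)$. In both cases $h_c\ge1/2\ge\pi_c$.

In group $c$, let $X$ have density $1$ given $Y=1$ and density $(h_c-\pi_c)/(1-\pi_c)$ given $Y=0$. Then $X$ is uniform overall, and $S=-X$ is click-fair by Lemma 2.2. Finally,
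$$\delta=\max_c\frac{\langle|h_c-1|\rangle}{2(1-\pi_c)}\le2\Delta\langle|e-\bar e|\rangle\le4\Delta V.\qquad ∎$$

### 7.2 Proofs for Section 3

We use two standard results.

*Comparison principle.* Let $\Psi(t,y)$ be bounded, measurable in $t$ and uniformly Lipschitz in $y$. Suppose that $y_1$ and $y_2$ are absolutely continuous, that $y_1(0)=y_2(0)$, and that $y_1'\le\Psi(t,y_1)$ and $y_2'=\Psi(t,y_2)$ almost everywhere. Then $y_1\le y_2$. This is Grönwall's inequality applied to $(y_1-y_2)^+$.

*Blackwell's theorem* [3]. Let $(P_1,P_0)$ and $(Q_1,Q_0)$ be pairs of laws on $\mathbb R$. A Markov kernel carrying $P_1$ to $Q_1$ and $P_0$ to $Q_0$ exists if and only if, at every true positive rate, the least false positive rate for the first pair is at most that for the second.

**Proof of Theorem 3.1.** Since $1-\tau_c\kappa\ge1-\pi_1>0$, the right side of (4) is continuous in $v$ and Lipschitz in $k$, and it depends continuously on $\kappa$. Hence (4) has a unique solution, which is continuous in $\kappa$ and satisfies $\pi w_J\le k_\kappa'\le\pi$.

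Each function $\Gamma_c-\tau_ck_\kappa$ is absolutely continuous, nondecreasing and zero at $0$. The same is therefore true of $G_\kappa(v,k_\kappa(v))$. Because $k_0(1)>0$ and $k_\pi(1)\le\pi$, the number $\kappa^*$ exists and $k(1)=\kappa^*$. Consequently $G(1)\le1$ and $u(1)\le1$. Also $u'\ge\pi w_J$, so $k'=\pi e(u)$ is decreasing and $k$ is concave.

*Part 1.* Let $\kappa<\kappa^*$ and put $\tilde k=k-(\kappa^*-\kappa)G$. The value $G_\kappa(v,y)$ is the unique number $a$ with
$$\min_c\big[a+\tau_c(y-\kappa a)-\Gamma_c(v)\big]=0 .$$
Since $\tilde k-\kappa G=k-\kappa^*G$, we have $G_\kappa(v,\tilde k(v))=G(v)$ and $\tilde k+(1-\kappa)G=u$. Moreover $\tilde k'\le k'=\pi e(u)$. Thus $\tilde k$ is a subsolution of (4) at $\kappa$, and comparison gives
$$k_\kappa(1)\ge\kappa^*-(\kappa^*-\kappa)G(1)\ge\kappa .$$
The case $\kappa>\kappa^*$ follows from the definition of $\kappa^*$.

*Part 2.* Take a click-fair score with $f$, $g$ and $\kappa$ as in Lemma 2.2. Let $F$, $K$ and $H$ be the integrals over $[0,t]$ of $f$, $\pi fe$ and $g$. Then $t=K+(1-\kappa)H$.

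Within group $c$, the event $\{T\le t\}$ is a randomized test based on $X$. By (2),
$$\tau_cK+(1-\tau_c\kappa)H\ge\Gamma_c(F)\quad\text{for all }c,$$
so $H\ge G_\kappa(F,K)$. Since $e$ is nonincreasing,
$$K'\le\pi f\, e\big(K+(1-\kappa)G_\kappa(F,K)\big).$$
The function $k_\kappa\circ F$ satisfies the corresponding equality, and $f\le1/\pi$ is bounded. Comparison gives $\kappa=K(1)\le k_\kappa(1)$, so $\kappa\le\kappa^*$.

*Part 3.* From here on write $\kappa=\kappa^*$. By the definition of $G$, we have $\Gamma_c^*\ge\Gamma_c$. Eliminating $G$ gives
$$\Gamma_c^*=\frac{(1-\tau_c\kappa)\Gamma_1^*-(\tau_1-\tau_c)k}{1-\tau_1\kappa}.$$
This function is convex because $\Gamma_1^*$ is convex and $k$ is concave. It vanishes at $0$ and is at least $\pi_cv$, so its slope is at least $\pi_c$.

The inverse $F=u^{-1}$ is Lipschitz, so the function $f$ of Algorithm 1 is a density. A change of variables gives $\pi\int_0^{u(v)}fe=k(v)$. In particular $\pi\langle fe\rangle=\kappa$. With $g$ and $h_c$ defined by (2), it follows that
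$$\int_0^{u(v)}g=G(v),\qquad \int_0^{u(v)}h_c=\Gamma_c^*(v).$$
On $[0,u(1)]$ we therefore have $h_c=(\Gamma_c^*)'(F)\,f$, and the factor multiplying $f$ is nondecreasing and at least $\pi_c$. Beyond $u(1)$ we have $f=0<h_c$.

Thus $f_c^0=(h_c-\pi_cf)/(1-\pi_c)$ is a density, and $f_c^0/f$ is nondecreasing. By the Neyman–Pearson lemma, initial intervals are optimal tests for the pair $(f,f_c^0)$, so this pair has the curve $\Gamma_c^*$. Since $\Gamma_c^*\ge\Gamma_c$, Blackwell's theorem supplies the kernels of step 3.

Their output is uniform, because $\sum_c\mathbb P(C=c)h_c=1$. It is therefore the quantile $T$ of the returned score. Lemma 2.2 shows that this score is click-fair with click rate $\kappa^*$.

*Part 4.* If $c\ne1$ is perfectly predicted, then its term in the maximum defining $G$ satisfies
$$\frac{\tau_c(\pi v-k)}{1-\tau_c\kappa}\le\frac{\tau_1(\pi v-k)}{1-\tau_1\kappa}\le\frac{\Gamma_1-\tau_1k}{1-\tau_1\kappa}.$$
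Such groups can be omitted from the maximum. All remaining groups satisfy (5), which is automatic when $\pi_c=\pi_1$. Taking the maximum over them,
$$\Gamma_1^*=\max_c\Psi_c,\qquad \Psi_c=\frac{(1-\tau_1\kappa)\Gamma_c+(\tau_1-\tau_c)k}{1-\tau_c\kappa}.$$

On each compact subinterval of $(0,1)$, the function $k'=\pi e(u)$ is Lipschitz. Hence each $\Psi_c$, and their maximum, becomes convex there after adding a quadratic. Such a function has a second-order expansion almost everywhere, and the singular part of its second derivative is nonnegative. It therefore suffices to show that $(\Gamma_1^*)''\ge0$ almost everywhere.

Take a point where all the relevant derivatives exist, and let $c$ attain the maximum there. At this point $(\Gamma_1^*)''\ge\Psi_c''$ and $G'=(\Gamma_c'-\tau_ck')/(1-\tau_c\kappa)$. The latter gives $0\le u'\le(1+\Gamma_c')/(1-\pi_1)$. Using $k''=\pi e'(u)u'$ and (5), we obtain
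$$(1-\tau_c\kappa)\Psi_c''\ \ge\ (1-\pi_1)\Gamma_c''-(\pi_1-\pi_c)\|e'\|_\infty\frac{1+\Gamma_c'}{1-\pi_1}\ \ge\ 0.\qquad ∎$$

**Proof of Theorem 3.2.** As shown in Part 4, group 1 attains the maximum, so $G=\tau_1(\pi v-k)/(1-\tau_1\kappa^*)$. Therefore $u'=\pi[e(u)+\lambda(1-e(u))]$, which gives the stated formula for $\pi f$. Since $\lambda\ge\tau_1>1$, we have $u(1)\ge\pi$ and $\pi f<1$ almost everywhere. As $e$ is strictly decreasing, $\kappa^*<\kappa_{\max}$.

The function $\psi(x)=x/(x+\lambda(1-x))$ is convex and strictly increasing on $[0,1]$. It satisfies $\psi(0)=0$ and $\psi(\tau_1\kappa^*)=\kappa^*$. By Jensen's inequality,
$$\psi(\tau_1\kappa^*)=\kappa^*=\int_0^{u(1)}\psi(e)\ \ge\ \big\langle\psi(e\mathbf 1_{[0,\pi]})\big\rangle\ \ge\ \psi(\kappa_{\max}).$$
Hence $\tau_1\kappa^*\ge\kappa_{\max}$.

For sharpness, take $w_1=1$, $w_j=\varepsilon$ for $2\le j\le\pi J$, and $w_j=\varepsilon^2$ for the remaining positions. As $J\to\infty$, the function $e$ tends to $\varepsilon$ on $(0,\pi)$ and to $\varepsilon^2$ on $(\pi,1)$. Since $\kappa^*\le\langle e/(e+\tau_1(1-e))\rangle$, bounded convergence gives
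$$\limsup_{J\to\infty}\frac{\kappa^*}{\kappa_{\max}}\le\frac1{\varepsilon+\tau_1(1-\varepsilon)}+\frac{\varepsilon}{\pi}.$$
Now let $\varepsilon\to0$. ∎

### 7.3 Proofs for Section 4

The reduction has three steps. We first encode satisfiability by linear inequalities and one product. We then show that queries can impose a family of convex conditions on $(f,g)$. Finally, the denominator $1-\kappa$ in (2) supplies the product.

The first step is a version of Matsui's construction [9] that tolerates small errors. Given a 3-CNF formula in $n$ variables, let $\sigma_i=9^{-i}$ and $d=3+n+\binom n2$. The coordinates of $x\in\mathbb R^d$ are named $x_1,x_2,x_3$, then $a_i$ for $i\le n$, and $y_{il}$ for $i<l\le n$. The system $\Sigma$ consists of:

- $0\le a_i\le1$, $\ y_{il}\ge0$, $\ y_{il}\ge a_i+a_l-1$, $\ |x_1|\le1$ and $|x_2|\le1$;
- for each clause, the requirement that its literals ($a_i$ or $1-a_i$) sum to at least $1$;
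- $x_1=\sum_i\sigma_ia_i$, $\ x_2=-\sum_i\sigma_ia_i$ and $x_3=\sum_i\sigma_i^2a_i+2\sum_{i<l}\sigma_i\sigma_ly_{il}$, each written as two inequalities;
- the single nonlinear inequality $x_1x_2+x_3\le0$.

**Lemma 7.1.** *If the formula is satisfiable, then $\Sigma$ has a solution in $[-1,1]^d$. If some point violates each inequality by at most $\eta=81^{-n}/100$, then the formula is satisfiable.*

**Proof.** For the first claim, take a satisfying assignment $a$ and set $y_{il}=a_ia_l$.

For the second, clip each $a_i$ to $[0,1]$, add $3\eta$ to each $y_{il}$, and recompute $x_1,x_2,x_3$ from their equations. Each of these three coordinates moves by at most $9\eta/8$. The bounds on $a$ and $y$ now hold exactly, each clause has sum at least $1-4\eta$, and $x_3-x_1^2\le5\eta$.

Put $\mu_i=\min(a_i,1-a_i)$. Then $a_ia_l-y_{il}\le\min\{a_ia_l,(1-a_i)(1-a_l)\}\le\mu_i$. Since $\sum_{l>i}\sigma_l\le\sigma_i/8$,
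$$x_3-x_1^2=\sum_i\sigma_i^2a_i(1-a_i)-2\sum_{i<l}\sigma_i\sigma_l(a_ia_l-y_{il})\ \ge\ \frac14\sum_i\sigma_i^2\mu_i .$$
Thus every $\mu_i\le1/5$. Round $a$ to the nearest Boolean vector. A clause falsified by this vector would have had sum at most $3/5<1-4\eta$. ∎

Fix $J=d+1$ and $w_j=(J+1-j)/J$. Operations on vectors in $\mathbb R^J$ are coordinatewise. For a vector $\xi$ with $\langle\xi\rangle=0$ and $\|\xi\|_\infty\le1$, define $\kappa$ and $g$ by (2) with $\pi=1/2$ and $f=1+\xi$. Put $\chi=g-1$. Then $\langle\chi\rangle=0$, $\|\chi\|_\infty\le1$ and $\kappa\le1/2$. When $\pi=1/2$, every click-fair policy gives such a $\xi$, because $0\le\pi f\le1$.

**Lemma 7.2.** *Suppose we are given finitely many conditions of the form*
$$\Big\langle\max_{1\le i\le J}\big(\alpha_i\xi+\beta_i\chi-\omega_i\big)\Big\rangle\le0, \tag{7}$$
*with rational scalars $\alpha_i$, $\beta_i$ and $\omega_i>0$. In polynomial time one can build an instance with $\pi=1/2$ and relevance probabilities in $\{0,1\}$ such that:*

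1. *the vector $\xi=f-1$ of every click-fair policy satisfies all the conditions;*
2. *every mean-zero $\xi$ with $\|\xi\|_\infty\le1/(7J)$ that satisfies all the conditions arises from a click-fair policy.*

**Proof.** We give the queries unnormalized weights. A *type* is a pair $(c,y)$. Let $m_{c,y}(j)$ be the expected total weight of the queries that show this type at position $j$. The type's *mass* $M_{c,y}=\langle m_{c,y}\rangle$ does not depend on the policy. Call $m_{c,y}-M_{c,y}$ its *excess*. When $\pi=1/2$, Lemma 2.2 says that a policy is click-fair with $f=1+\xi$ exactly when, for all $c$,
$$\text{excess of }(c,1)=M_{c,1}\,\xi,\qquad \text{excess of }(c,0)=(M_{c,0}-M_{c,1})\chi-M_{c,1}\,\xi. \tag{8}$$

An *arc* of capacity $\omega$ from one type (its tail) to another (its head) is a query of weight $J\omega$ with one item of the head type and $J-1$ items of the tail type. If the single item is placed at position $j$ with probability $q_j$, call $\phi=\omega(Jq-1)$ the arc's *flow*. The flow is added to the excess of the head and subtracted from that of the tail. It can be any mean-zero vector with $\phi\ge-\omega$. A query whose items all have one type adds mass without adding excess.

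Consider one condition (7), with indices read modulo $J$. Let $A$ bound all $|\alpha_i|$, $|\beta_i|$ and $\omega_i$. Put $N=5JA$ and $N_i=N+\alpha_{i+1}-\alpha_i$. Create groups $c_i$ and $c_i'$ for $i\le J$, and the following arcs:

- a cycle of arcs $(c_{i-1},0)\to(c_i,0)$ of capacity $\omega_i$, whose flows we call $\phi^i$;
- links $(c_i,0)\to(c_i',1)$ of capacity $A$;
- a path $(c_1,1)\to(c_1',0)\to(c_2,1)\to\dots\to(c_J',0)$ with capacities $A$.

Each type meets at most three arcs, so it has mass at most $3JA\le N-2A$. Add one-type queries to reach
$$M_{c_i,1}=N,\qquad M_{c_i,0}=N+\beta_{i+1}-\beta_i,\qquad M_{c_i',1}=M_{c_i',0}=N_i .$$
The total relevant and irrelevant masses are equal. Repeat this construction with new groups for every condition, so that $\pi=1/2$ overall.

Suppose that a policy is click-fair. By (8), the $i$th link carries $N_i\xi$. Equation (8) at $(c_i,0)$ then reads
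$$\phi^i-\phi^{i+1}=(\alpha_{i+1}-\alpha_i)\xi+(\beta_{i+1}-\beta_i)\chi .$$
Thus $r=\phi^i+\alpha_i\xi+\beta_i\chi$ does not depend on $i$. It has mean zero and dominates every $\alpha_i\xi+\beta_i\chi-\omega_i$. This proves (7).

Conversely, (7) provides a mean-zero vector $r$ dominating all these vectors. Set $\phi^i=r-\alpha_i\xi-\beta_i\chi\ge-\omega_i$, and send $N_i\xi$ along the $i$th link. Along the path, send $(\alpha_i-\alpha_1-N)\xi$ out of $(c_i,1)$ and, for $i<J$, send $(\alpha_{i+1}-\alpha_1)\xi$ out of $(c_i',0)$. These flows satisfy (8) at every type. The link and path flows are admissible because their entries have absolute value at most $(N+2A)/(7J)\le A$. ∎

**Proof of Theorem 4.1.**

*Coordinates.* Let $D=1-\langle w\rangle/2\in[1/2,1]$, and let $z=(1-w/2)/D-1$ be the value of $\chi$ at $\xi=0$. Distinct entries of $z$ differ by at least $1/(2J)$. Also $\langle z^2\rangle\ge1/60$, since $J\ge5$. On mean-zero vectors $\xi$, define the linear forms
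$$s_2=\frac{\langle w\xi\rangle}{2D},\qquad s_1=\langle z^2\rangle s_2-\frac{\langle zw\xi\rangle}{2D}.$$
They are independent because the vectors $1$, $w$ and $zw$ are. Complete them to rational linear coordinates $s=(s_1,\dots,s_d)$ on the mean-zero vectors.

From (2),
$$1-s_2=\frac{1-\kappa}{D}\ge\frac12,\qquad \chi-z=\frac{(1+z)s_2-w\xi/(2D)}{1-s_2},\qquad \langle z(\chi-z)\rangle=\frac{s_1}{1-s_2}. \tag{9}$$
Define
$$Q=\langle z(\chi-z)\rangle-s_1=\frac{s_1s_2}{1-s_2}.$$
Since $|\langle z(\chi-z)\rangle|\le2$, we have
$$|Q|\le2|s_2|,\qquad |Q|\le2|s_1s_2|,\qquad Q-s_1s_2=Qs_2. \tag{10}$$

*Construction.* For a small $\varepsilon>0$, consider the inequalities
$$Q+4\ell(s)\le4\varepsilon b+2\varepsilon^2\quad\text{for each linear inequality }\ell(x)\le b\text{ of }\Sigma,\qquad Q+\varepsilon s_3\le2\varepsilon^3. \tag{11}$$
Each has the form $\langle\alpha\xi\rangle+\langle z(\chi-z)\rangle\le b'$ for a rational vector $\alpha$ and a rational number $b'$. Associate with it the condition (7) whose $\alpha_i$ are the entries of $\alpha$, with
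$$\beta_i=z_i,\qquad \omega_i=\tfrac12\big(z_i^2+\langle z^2\rangle\big)+b' .$$
Choosing $i=j$ at coordinate $j$ shows that (7) implies the original inequality. At coordinate $j$, the term with index $j$ exceeds the term with index $i$ by
$$\tfrac12(z_j-z_i)^2+(\alpha_j-\alpha_i)\xi_j+(z_j-z_i)(\chi_j-z_j). \tag{12}$$
When all these differences are nonnegative, (7) and the original inequality are equivalent.

By Gaussian elimination, compute an integer $B\ge1$ of polynomial bit length such that $\|\xi\|_\infty\le B\|s\|_\infty$, and such that $\|\alpha\|_\infty\le B$ and $|b'|\le B\varepsilon$ for all the inequalities and all $\varepsilon\le1$. Set
$$\varepsilon=\frac{\eta}{200B^2J^2}.$$
Then every $\omega_i$ is positive, and Lemma 7.2 builds an instance in polynomial time. Its base rates are not all equal, because the $\beta_i$ are distinct.

*A satisfiable formula gives a fair policy.* Let $x\in[-1,1]^d$ solve $\Sigma$, and take $s=\varepsilon x$. Then $\|\xi\|_\infty\le B\varepsilon\le1/(7J)$. By (10), $|Q|\le2\varepsilon^2$ and $|Q-s_1s_2|\le2\varepsilon^3$, so (11) holds.

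By (9), $\|\chi-z\|_\infty\le6B\varepsilon$. For $i\ne j$, the difference (12) is therefore at least $1/(8J^2)-14B^2\varepsilon>0$. Hence all the conditions (7) hold, and Lemma 7.2 gives a click-fair policy.

*A fair policy gives a satisfying assignment.* A click-fair policy satisfies the conditions (7), and hence (11). The inequalities that come from $|x_1|\le1$ and $|x_2|\le1$, together with (10), give
$$4|s_i|\le6\varepsilon+2|s_2|\qquad(i=1,2).$$
It follows that $|s_2|\le3\varepsilon$, and then that $|s_1|\le3\varepsilon$. By (10) again, $|Q|\le18\varepsilon^2$ and $|Q-s_1s_2|\le54\varepsilon^3$.

The point $x=s/\varepsilon$ therefore violates each linear inequality of $\Sigma$ by at most $5\varepsilon$, and the nonlinear one by at most $56\varepsilon\le\eta$. By Lemma 7.1, the formula is satisfiable.

*Membership in NP.* By the Birkhoff–von Neumann theorem, the item–position marginals of policies are exactly the choices of one doubly stochastic matrix per query. The click rate and the quantities
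$$n_{c,y}(j)=\mathbb P(\gamma=j,Z=y\mid C=c)$$
are linear in these matrices. A policy is click-fair with click rate $\kappa$ exactly when its click rate equals $\kappa$ and, for all $c$ and $c'$,
$$n_{c,1}/\pi_c=n_{c',1}/\pi_{c'},\qquad (1-\tau_{c'}\kappa)\,n_{c,0}=(1-\tau_c\kappa)\,n_{c',0}. \tag{13}$$
This is a system $\mathbf A(\kappa)p=\mathbf b(\kappa)$, $p\ge0$, with entries affine in $\kappa$.

If the system is feasible for some $\kappa$, it has a basic solution there. The certificate lists the rows and columns of the corresponding nonsingular submatrix. Cramer's rule expresses the basic solution through rational functions of $\kappa$ of polynomial degree and bit length. It remains to decide whether some real $\kappa$ makes the determinant nonzero and satisfies all the constraints. These are sign conditions on univariate polynomials, which can be decided in polynomial time [2, Chapter 10]. ∎

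**Proof of Theorem 4.2.** Cover $[0,\pi]$ by intervals $[\hat\kappa,\hat\kappa+\zeta]$ of length $\zeta=\varepsilon\pi(1-\pi_1)$. For each interval, put $\hat g_c=n_{c,0}/(1-\tau_c\hat\kappa)$. Maximize the click rate $\kappa$ subject to $\kappa\in[\hat\kappa,\hat\kappa+\zeta]$, the first equation in (13), and $\|\hat g_c-\hat g_{c'}\|_1\le2\varepsilon$ for all $c$ and $c'$. This is an LP.

Under the first two constraints, the position law of the unclicked items of group $c$ is $g_c=n_{c,0}/(1-\tau_c\kappa)$, and
$$\|\hat g_c-g_c\|_1=\frac{\tau_c(\kappa-\hat\kappa)}{1-\tau_c\hat\kappa}\le\varepsilon .$$
Hence every click-fair policy is feasible for one of the LPs, and every feasible policy has $\|g_c-g_{c'}\|_1\le4\varepsilon$. If all the LPs are infeasible, no click-fair policy exists. Otherwise, the best solution found has the three stated properties. ∎
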